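# Near-Optimal Memory-Based Methods for Model-Agnostic Meta-Learning and Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-agnostic meta-learning (MAML) over $n$ tasks when each iteration sees a constant number of random tasks and data points. In this setting the MOML algorithm of Wang, Yuan, Ying and Yang finds an $\epsilon$-stationary point with $O(n\epsilon^{-5})$ samples. Later compositional methods need $O(n\epsilon^{-4})$ samples, or $O(n\epsilon^{-3})$ if the stochastic Hessians are Lipschitz in mean square. We give a single-loop method that needs $O(\epsilon^{-4}+n\epsilon^{-2})$ samples under the assumptions of MOML, and a variant that needs $O(\epsilon^{-3}+n\epsilon^{-2})$ under the additional assumption. Neither requires bounded gradients. We prove that both rates are optimal among all randomized algorithms in this setting, up to a factor $\log^2(n/\epsilon)$ in the second term. For personalized federated learning we obtain $O(\epsilon^{-2})$ communication rounds in the cross-silo setting. In the cross-device setting we obtain the optimal expected sample complexity $O(\epsilon^{-4})$.

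## 1 Introduction

MAML (Finn et al., 2017) looks for a model that performs well on a task after one gradient step on that task. It solves

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n\mathcal L_i\big(w-\alpha\nabla\mathcal L_i(w)\big),\qquad \mathcal L_i(w)=\mathbb E_{z\sim\mathbf D_i}[\ell_i(w;z)],\tag{1}$$

where $\ell_i$ and $\mathbf D_i$ are the loss and the data distribution of task $i$. The inner gradient is an expectation inside a nonlinear function. Replacing it by a small mini-batch therefore biases the meta-gradient, and the first analyses used batches of size $O(\epsilon^{-2})$ (Fallah et al., 2020a; Hu et al., 2020).

Wang et al. (2023) showed that constant batches suffice if the algorithm remembers one personalized model per task. Their method, MOML, uses $O(n\epsilon^{-5})$ samples. Better tracking has since reduced this to $O(n\epsilon^{-4})$ (Wang and Yang, 2022), and to $O(n\epsilon^{-3})$ under stronger smoothness (Jiang et al., 2022, 2026). The factor $n$ has the same origin in all these analyses: each of the $n$ memories is kept accurate to order $\epsilon$. This leads to the following question.

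> *How many samples does MAML require when every iteration sees only $O(1)$ random tasks and $O(1)$ data points?*

### 1.1 Contributions

- We propose Taylor-corrected MOML (TMOML). Its bias is quadratic in the memory error, so memories of accuracy $\sqrt\epsilon$ suffice. With one task and four data points per iteration, its two variants need $O(\epsilon^{-4}+n\epsilon^{-2})$ and $O(\epsilon^{-3}+n\epsilon^{-2})$ samples (Theorems 4 and 5).
- We prove that every term in these rates is necessary, up to $\log^2(n/\epsilon)$ for the term $n\epsilon^{-2}$ (Theorem 8). The lower bounds allow randomization, unlimited memory and full stochastic Hessians.
- We construct an exactly unbiased meta-gradient estimator with finite variance and constant expected cost, using only the assumptions of MOML. It improves the federated guarantees of Wang et al. (2023), including those for infinitely many tasks (Theorem 7).

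**Table 1.** Samples needed for $\mathbb E\|\nabla F(w)\|\le\epsilon$ with $O(1)$ random tasks and $O(1)$ data points per iteration.

| Algorithm | Sample complexity | Bounded gradients | Assumption 5 |
|---|---|---|---|
| MOML v1 / v2 (Wang et al., 2023) | $O(n\epsilon^{-5})$ | yes / no | no |
| SOX (Wang and Yang, 2022) | $O(n\epsilon^{-4})$ | yes | no |
| **TMOML v1** | $O(\epsilon^{-4}+n\epsilon^{-2})$ | no | no |
| **Lower bound** | $\Omega(\epsilon^{-4}+n\epsilon^{-2}/\log^2(n/\epsilon))$ | no | no |
| MSVRM-v1 (Jiang et al., 2022, 2026) | $O(\epsilon^{-4}+n\epsilon^{-3})$ | yes | yes |
| MSVRM-v2 (Jiang et al., 2022, 2026) | $O(n\epsilon^{-3})$ | yes | yes |
| **TMOML v2** | $O(\epsilon^{-3}+n\epsilon^{-2})$ | no | yes |
| **Lower bound** | $\Omega(\epsilon^{-3}+n\epsilon^{-2}/\log^2(n/\epsilon))$ | no | yes |

**Table 2.** Personalized federated learning. Our sample counts are expectations.

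| Algorithm | Setting | Samples | Rounds |
|---|---|---|---|
| LocalMOML (Wang et al., 2023) | cross-silo | $O(n\epsilon^{-5})$ | $O(\epsilon^{-3})$ |
| **LocalTMOML** | cross-silo | $O(\epsilon^{-4}+n\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| LocalMOML (Wang et al., 2023) | cross-device | $O(\epsilon^{-6})$ | $O(\epsilon^{-4})$ |
| **LocalTMOML** | cross-device | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |

## 2 Related Works

**Methods with constant batches.** Problem (1) is a finite-sum coupled compositional problem. SOX and MSVRM were designed for that class, and they are the closest predecessors of our method. The rates in Table 1 are the ones stated for that class. Jiang et al. (2026) remove the factor $n$ when the outer gradients are linear, which in (1) means quadratic risks. Our improvement uses a Lipschitz Hessian of the outer function. For general compositional problems this is an extra assumption. For MAML it is already the standard condition that makes the inner map smooth.

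**Methods with large batches.** Multilevel Monte Carlo gives rates of order $\epsilon^{-4}$, up to logarithms, for conditional stochastic optimization (Hu et al., 2021). It also gives unbiased gradients (Goda and Kitade, 2023), and faster rates when combined with variance reduction (Hu et al., 2024). He and Kasiviswanathan (2023) obtain $O(\epsilon^{-3.5})$, and further finite-sum bounds, by extrapolation. These methods use batches that are not bounded independently of $\epsilon$, and they assume smoothness of sampled functions or of higher derivatives.

**Lower bounds.** Our constructions build on the zero-chains of Carmon et al. (2020) and their probabilistic version in Arjevani et al. (2020, 2023). The known $\Omega(\epsilon^{-4})$ bound does not apply to (1). With stochastic Hessians, the single-level complexity is $\Theta(\epsilon^{-3})$ (Arjevani et al., 2020), and our $\Omega(\epsilon^{-3})$ bound adapts that result. The other two bounds need new constructions. The lower bounds of Hu et al. (2020) concern an abstract biased oracle, and those of Wang and Yang (2023) concern convex problems.

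**Techniques that we borrow.** Normalized momentum is from Cutkosky and Mehta (2020), and recursive momentum is from Cutkosky and Orabona (2019). Evaluating the meta-gradient at the memory before its update is from SOX. Arjevani et al. (2020) showed that bounded Hessian variance permits variance reduction for gradients. Cancelling the first-order effect of an estimated nuisance is the principle of orthogonal estimation (Chernozhukov et al., 2018), and Sarkar and Aggarwal (2026) use a related correction in two-time-scale stochastic approximation. Section 5 uses randomized telescoping (Rhee and Glynn, 2015) and robust selection among independent means (Nemirovski and Yudin, 1983).

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms. Let

$$v_i(w)=w-\alpha\nabla\mathcal L_i(w),\qquad \hat v_i(w;z)=w-\alpha\nabla\ell_i(w;z),\qquad F_i=\mathcal L_i\circ v_i .$$

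Then $\nabla F_i(w)=(I-\alpha\nabla^2\mathcal L_i(w))\nabla\mathcal L_i(v_i(w))$. We also set

$$Y(w)=1+\Big(\frac1n\sum_i\|\nabla\mathcal L_i(w)\|^2\Big)^{1/2},\qquad Y_t=Y(w_t).$$

The history before iteration $t$ is $\mathcal F_t$. For a random sequence $X_t$ we write $\langle X_t\rangle=\frac1T\sum_{t=0}^{T-1}\mathbb EX_t$. A random point $w$ is $\epsilon$-stationary if $\mathbb E\|\nabla F(w)\|\le\epsilon$. The positive constants $C$ and $c$ depend only on $\alpha$ and on the constants in the assumptions.

### 3.2 Assumptions

Each $\ell_i(\cdot;z)$ is twice continuously differentiable, its gradient and Hessian are unbiased, and $0<\alpha\le1/L$. The next four assumptions are those of Wang et al. (2023). They hold throughout.

**Assumption 1.** Each $\nabla\mathcal L_i$ is $L$-Lipschitz and each $\nabla^2\mathcal L_i$ is $\rho$-Lipschitz.

**Assumption 2.** For all $i$ and $w$,
$$\mathbb E\|\nabla\ell_i(w;z)-\nabla\mathcal L_i(w)\|^2\le\sigma_G^2,\qquad \mathbb E\|\nabla^2\ell_i(w;z)-\nabla^2\mathcal L_i(w)\|^2\le\sigma_H^2.$$

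**Assumption 3.** $F(w_0)-\inf F\le\Delta_F$.

**Assumption 4.** At least one of the following holds.

- (a) $\|\nabla\mathcal L_i(w)\|\le G$ for all $i$ and $w$.
- (b) $\alpha L<\sqrt2-1$, and $\frac1n\sum_i\|\nabla\mathcal L_i(w)-\nabla\mathcal L(w)\|^2\le\gamma_G^2$ for all $w$, where $\mathcal L=\frac1n\sum_i\mathcal L_i$.

Cases (a) and (b) are the settings of MOML v1 and MOML v2. The following assumption is used only where stated.

**Assumption 5.** $\mathbb E\|\nabla^2\ell_i(w;z)-\nabla^2\ell_i(w';z)\|^2\le\bar\rho^2\|w-w'\|^2$ for all $i,w,w'$.

### 3.3 Main Challenges

Memory-based methods replace $\nabla\mathcal L_i(v_i(w))$ by $\nabla\mathcal L_i(u^i)$, where $u^i$ tracks $v_i(w)$. The bias is linear in $\|u^i-v_i(w)\|$. A Taylor correction makes it quadratic, but two difficulties remain.

First, the usual analysis squares the bias. It would then need fourth moments of the memory error, which Assumption 2 does not provide. We use normalized steps and carry out the analysis in first moments. This also handles unbounded gradients.

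Second, a variance-reduced estimator has to follow the changes in the memories as well as those in $w$. We account for each memory change in the iteration in which it occurs.

## 4 Taylor-Corrected MOML (TMOML) in Single-Node Learning

### 4.1 Algorithm Outline

For independent $z_1,z_2,z_3\sim\mathbf D_i$, define

$$\widehat\Delta_i(w,u)=\big(I-\alpha\nabla^2\ell_i(w;z_1)\big)\Big[\nabla\ell_i(u;z_2)+\nabla^2\ell_i(u;z_2)\big(\hat v_i(w;z_3)-u\big)\Big].\tag{2}$$

This costs one more Hessian-vector product than the MOML estimator. The noisy point $\hat v_i$ enters linearly, so it causes no bias.

Task $i$ stores the meta-model $a^i$ from its last visit and an estimate $u^i$ of $v_i(a^i)$.

**Algorithm 1 (TMOML v1).** The parameters are $0<\eta\le\gamma\le1$ and $\beta=\eta n/B\le1$. Set $u_0^i=a_0^i=w_0$ and $m_{-1}=0$. For $t=0,\dots,T-1$:

1. Receive a uniformly random set $\mathcal B_t$ of $B$ tasks. For each $i\in\mathcal B_t$, draw fresh $z_0,z_1,z_2,z_3\sim\mathbf D_i$.
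2. For $i\in\mathcal B_t$, set
$$u_{t+1}^i=\hat v_i(w_t;z_0)+(1-\beta)\big(u_t^i-\hat v_i(a_t^i;z_0)\big),\qquad a_{t+1}^i=w_t.$$
Leave the other memories unchanged.
3. With $\widehat\Delta_t(w)=\frac1B\sum_{i\in\mathcal B_t}\widehat\Delta_i(w,u_t^i)$, set
$$m_t=(1-\gamma)m_{t-1}+\gamma\widehat\Delta_t(w_t).\tag{v1}$$
4. Set $w_{t+1}=w_t-\eta\,m_t/\|m_t\|$, with $0/0=0$.

Return an iterate chosen uniformly from $w_0,\dots,w_{T-1}$.

### 4.2 Convergence Analysis

The first lemma reduces convergence to the first moment of the error in $m_t$.

**Lemma 1.** For any sequence $m_t$, the update in step 4 satisfies
$$\langle\|\nabla F(w_t)\|\rangle\le\frac{\Delta_F}{\eta T}+2\langle\|m_t-\nabla F(w_t)\|\rangle+C\eta\langle Y_t\rangle.$$

The second lemma shows the effect of the Taylor correction.

**Lemma 2.** Let $G_i(w,u)=\mathbb E\widehat\Delta_i(w,u)$. Then
$$\|G_i(w,u)-\nabla F_i(w)\|\le\rho\|u-v_i(w)\|^2,$$
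$$\mathbb E\|\widehat\Delta_i(w,u)\|^2\le C\big(1+\|\nabla\mathcal L_i(w)\|^2+\|u-v_i(w)\|^2\big).$$

It remains to bound the tracking error $\Upsilon_t=\frac1n\sum_i\|u_t^i-v_i(w_t)\|^2$.

**Lemma 3.** For any choice of $m_t$ in step 3, $\mathbb E\Upsilon_t\le C\big((1-\eta)^t+\beta\big)$.

Without the correction, the bias would be of order $\sqrt\beta$, which forces $\eta\lesssim\epsilon^2B/n$. With it, the bias is of order $\beta$, and $\eta\lesssim\epsilon B/n$ is enough.

**Theorem 4.** Let Assumptions 1–4 hold, let $\epsilon\in(0,1]$, and let $c$ be small enough. Take
$$\gamma=\min\{1,B(c\epsilon)^2\},\qquad\eta=c\epsilon\min\{\gamma,B/n\},\qquad T=\lceil1/(c\epsilon\eta)\rceil.$$
Then TMOML v1 returns an $\epsilon$-stationary point. For every $1\le B\le n$, the number of samples is
$$4BT=O(\epsilon^{-4}+n\epsilon^{-2}).$$

In particular, the rate does not depend on $n$ as long as $n\le\epsilon^{-2}$.

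### 4.3 Exploiting Smooth Stochastic Hessians

TMOML v2 sets $w_{-1}=w_0$ and $c_{-1}=0$, and replaces (v1) by

$$\begin{aligned}m_t&=\widehat\Delta_t(w_t)+(1-\gamma)\big(m_{t-1}+c_{t-1}-\widehat\Delta_t(w_{t-1})\big),\\ c_t&=\frac1n\sum_{i\in\mathcal B_t}\big(\widehat\Delta_i(w_t,u_{t+1}^i)-\widehat\Delta_i(w_t,u_t^i)\big).\end{aligned}\tag{v2}$$

All evaluations of $\widehat\Delta_i$ in one iteration use the same $z_1,z_2,z_3$. The term $c_t$ accounts for the change in the memories.

**Theorem 5.** Let Assumptions 1–5 hold, let $\epsilon\in(0,1]$, and let $c$ be small enough. Take
$$\gamma=\min\{1,B(c\epsilon)^2\},\qquad\eta=\min\{\gamma,c\epsilon B/n\},\qquad T=\lceil1/(c\epsilon\eta)\rceil.$$
Then TMOML v2 returns an $\epsilon$-stationary point with $4BT=O(\epsilon^{-3}+n\epsilon^{-2})$ samples.

## 5 LocalTMOML for Personalized Federated Learning

In federated learning each task is held by one client (Fallah et al., 2020b). A selected client may draw many samples before it communicates. It can therefore build its personalized model locally and keep no state between rounds.

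### 5.1 Algorithm Outline

Fix a client $i$ and a point $w$. A *level-$k$ model* $u_k$ is obtained as follows. Form three independent averages of $2^k$ copies of $\hat v_i(w;z)$, and return one endpoint of the closest pair, using a fixed rule for ties.

The client draws a level $k\ge0$ with probability $p_k=(1-2^{-3/2})2^{-3k/2}$. It then generates, independently:

- the model $u_k$, and also $u_{k-1}$ if $k\ge1$;
- an average $\bar v$ of $2^k$ copies of $\hat v_i(w;z)$;
- a set $\mathcal S$ of $2^k$ samples, and one further sample $z'$.

With
$$\hat g(u)=2^{-k}\sum_{z\in\mathcal S}\big[\nabla\ell_i(u;z)+\nabla^2\ell_i(u;z)(\bar v-u)\big],$$
let $Z_0=\hat g(u_0)$ and $Z_k=\hat g(u_k)-\hat g(u_{k-1})$ for $k\ge1$. The estimator is

$$\widetilde\Delta_i(w)=\big(I-\alpha\nabla^2\ell_i(w;z')\big)Z_k/p_k.\tag{3}$$

**Algorithm 2 (LocalTMOML).** Set $m_{-1}=0$. For $t=0,\dots,R-1$:

1. The server sends $w_t$ to $B$ uniformly chosen clients.
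2. Each of them returns the average of $H$ independent copies of (3).
3. The server averages the replies to get $g_t$. It sets $m_t=(1-\gamma)m_{t-1}+\gamma g_t$ and $w_{t+1}=w_t-\eta m_t/\|m_t\|$.

Return a uniformly chosen iterate.

### 5.2 Convergence Results of LocalTMOML

**Lemma 6.** The estimator (3) uses $O(1)$ samples in expectation. It satisfies $\mathbb E\widetilde\Delta_i(w)=\nabla F_i(w)$ and $\mathbb E\|\widetilde\Delta_i(w)\|^2\le C(1+\|\nabla\mathcal L_i(w)\|^2)$.

**Theorem 7.** Let Assumptions 1–4 hold, let $\epsilon\in(0,1]$, and put $\nu=\frac1{BH}+\frac{\mathbb I[B<n]}B$. For small enough $c$, take $\gamma=\min\{1,(c\epsilon)^2/\nu\}$ and $\eta=c\epsilon\gamma$. Then LocalTMOML returns an $\epsilon$-stationary point after
$$R=\lceil1/(c\epsilon\eta)\rceil=O(\epsilon^{-2}+\nu\epsilon^{-4})$$
rounds, using $O(BHR)$ samples in expectation. This also holds for infinitely many clients drawn independently, with averages over clients read as expectations.

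**Corollary 1 (Cross-device setting).** With $H=1$ and $B\le\epsilon^{-2}$, LocalTMOML needs $O(\epsilon^{-4}/B)$ rounds and $O(\epsilon^{-4})$ expected samples.

**Corollary 2 (Cross-silo setting).** With $B=n$ and $H=\lceil1/(n\epsilon^2)\rceil$, it needs $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-4}+n\epsilon^{-2})$ expected samples.

## 6 Lower Bounds

A *$K$-sample algorithm* works with one task $i$ per iteration. It draws at most $K$ fresh samples from $\mathbf D_i$ and makes at most $K$ adaptive queries. A query names a point $w$ and one of these samples $z$, and returns $(\ell_i,\nabla\ell_i,\nabla^2\ell_i)(w;z)$. The algorithm may be randomized, has unlimited memory and computation, and may output any point. Both variants of TMOML with $B=1$ are $8$-sample algorithms.

**Theorem 8.** Let $\alpha=1$, $L=1/3$ and $w_0=0$. There are absolute values of $\rho,\sigma_G,\sigma_H,\Delta_F,\gamma_G,\bar\rho$, and for every $K$ there are $c_K,\epsilon_K>0$, with the following property. Let $n\ge2$ and $\epsilon\le\epsilon_K$. Suppose that a $K$-sample algorithm returns an $\epsilon$-stationary point after $T$ iterations on every instance of the stated class, in every dimension.

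- **(a)** Under Assumptions 1–3 and 4(b), $T\ge c_K\epsilon^{-4}$, even if the algorithm chooses its tasks.
- **(b)** Under Assumptions 1–3, 4(b) and 5, $T\ge c_K\epsilon^{-3}$, even if the algorithm chooses its tasks.
- **(c)** Under Assumptions 1–3, 4(b) and 5, if the tasks arrive independently and uniformly and $\log n\le\epsilon^{-1/20}$, then
$$T\ge\frac{c_K\,n}{\epsilon^2\log^2(n/\epsilon)}.$$

Part (c) also applies to the larger class in (a). Hence Theorems 4 and 5 are optimal up to the logarithmic factor.

**Remark.** The proof shows that an algorithm with fewer iterations has $\|\nabla F\|\ge4\epsilon$ with probability at least $1/2$. By Markov's inequality, the bounds therefore extend to the expected number of iterations. LocalTMOML can be run as a $2$-sample algorithm that chooses its tasks, so the sample complexity in Corollary 1 is optimal. Comparing Corollary 1 with part (c) shows that the term $n\epsilon^{-2}$ is the cost of combining random task arrivals with a hard limit on the samples per visit.

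## 7 Conclusions and Discussion

With constant batches and random task arrivals, the sample complexity of MAML is $\epsilon^{-4}+n\epsilon^{-2}$, up to a squared logarithm in the second term. Under Assumption 5 it is $\epsilon^{-3}+n\epsilon^{-2}$, up to the same factor.

Several points remain open. We do not know whether the logarithmic gap can be closed. Our hard instances contain a quadratic shared by all tasks, so they prove optimality under Assumption 4(b) but not within the bounded-gradient class. The upper bounds control $\mathbb E\|\nabla F\|$ rather than its second moment, and we have not optimized their dependence on the constants in the assumptions. The results are theoretical, and the methods have not been tested empirically.

## Appendix A. Preliminary Lemmas

**Lemma 9.** For all $w,w'$ and $i$:

1. $Y$ is $L$-Lipschitz, and $Y(w)\le C(1+\|\nabla F(w)\|)$.
2. $\|\nabla F(w')-\nabla F(w)\|\le CY(w)\|w'-w\|$.
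3. $\|\nabla F(w_0)\|+Y(w_0)\le C$.
4. The noise $\zeta_i(w)=\hat v_i(w;z)-v_i(w)$ satisfies $\mathbb E\|\zeta_i(w)-\zeta_i(w')\|^2\le\alpha^2\sigma_H^2\|w-w'\|^2$.

*Proof.* (1) Lipschitz continuity follows from the triangle inequality in $\ell_2$. The growth bound is immediate under Assumption 4(a). Under 4(b), put $q=2\alpha L+\alpha^2L^2<1$. Then $\|\nabla F_i-\nabla\mathcal L_i\|\le q\|\nabla\mathcal L_i\|$, so
$$Y-1\le\gamma_G+\|\nabla\mathcal L\|\le\gamma_G+\|\nabla F\|+q(Y-1).$$

(2) The map $v_i$ is $2$-Lipschitz, and $\|\nabla\mathcal L_i(v_i(w))\|\le2\|\nabla\mathcal L_i(w)\|$. Hence
$$\|\nabla F_i(w')-\nabla F_i(w)\|\le\big(4L+2\alpha\rho\|\nabla\mathcal L_i(w)\|\big)\|w'-w\|.$$
Average over $i$.

(3) Take a step of length $s$ from $w_0$ along $-\nabla F(w_0)$. Parts 1 and 2 give $\Delta_F\ge s\|\nabla F(w_0)\|-Cs^2(1+\|\nabla F(w_0)\|)$. Choose $s=1/(2C)$, and then apply part 1.

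(4) Integrate $\nabla^2\ell_i-\nabla^2\mathcal L_i$ along the segment from $w'$ to $w$, and use Jensen's inequality and Assumption 2. ∎

**Lemma 10.** Suppose that $\|w_{s+1}-w_s\|\le\eta\le\gamma\le1$. Let $d_s$ be $\mathcal F_{s+1}$-measurable, with
$$\mathbb E[d_s\mid\mathcal F_s]=0,\qquad\mathbb E[\|d_s\|^2\mid\mathcal F_s]\le\theta^2(Y_s^2+X_s),$$
where $X_s\ge0$ and $\mathbb EX_s\le C$. Then
$$\mathbb E\Big\|\sum_{s\le t}(1-\gamma)^{t-s}d_s\Big\|\le C\theta\gamma^{-1/2}\,\mathbb EY_t.$$

*Proof.* The first step is Lenglart's inequality, whose short proof we include. Call the sum $M$. Let
$$V_s=\sum_{r\le s}(1-\gamma)^{2(t-r)}\mathbb E[\|d_r\|^2\mid\mathcal F_r],\qquad V=V_t.$$
For $b>0$, keep only the terms of $M$ with $V_s\le b^2$. The resulting martingale has second moment at most $\mathbb E\min\{V,b^2\}$, and it equals $M$ when $V\le b^2$. Thus
$$\mathbb P(\|M\|>b)\le\mathbb P(V>b^2)+b^{-2}\mathbb E\min\{V,b^2\}.$$
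Integrating over $b$ gives $\mathbb E\|M\|\le3\mathbb E\sqrt V$.

Since $Y_s\le Y_t+L\gamma(t-s)$ and $Y_t\ge1$,
$$V\le C\theta^2Y_t^2/\gamma+\theta^2\sum_{s\le t}(1-\gamma)^{2(t-s)}X_s.$$
Take square roots, and apply Jensen's inequality to the second term. ∎

We also use a standard sampling fact. The average of independent vectors $X_i$ over a uniform subset of size $B$ has variance at most

$$\frac1{Bn}\sum_i\Big(\mathbb E\|X_i-\mathbb EX_i\|^2+\mathbb I[B<n]\,\|\mathbb EX_i\|^2\Big).\tag{4}$$

## Appendix B. Convergence Analysis of TMOML v1

*Proof of Lemma 1.* For any vectors $g$ and $m$, we have $g^\top m/\|m\|\ge\|g\|-2\|m-g\|$, including when $m=0$. By Lemma 9(2),
$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|m_t-\nabla F(w_t)\|+C\eta^2Y_t.$$
Sum over $t$ and take expectations. ∎

*Proof of Lemma 2.* By independence,
$$G_i(w,u)=(I-\alpha\nabla^2\mathcal L_i(w))\big[\nabla\mathcal L_i(u)+\nabla^2\mathcal L_i(u)(v_i(w)-u)\big].$$
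The bracket is within $\frac\rho2\|u-v_i(w)\|^2$ of $\nabla\mathcal L_i(v_i(w))$, and the matrix has norm at most $2$. This proves the first bound. The second follows from independence, Assumption 2, and $\|\nabla\mathcal L_i(u)\|\le2\|\nabla\mathcal L_i(w)\|+L\|u-v_i(w)\|$. ∎

*Proof of Lemma 3.* Put $p=B/n$, so that $p\beta=\eta$. Let $\tau_t^i$ be the time elapsed since the last visit to task $i$ before iteration $t$, with $\tau_t^i=t$ if there was none. Let $r_t^i=\eta\tau_t^i$. Since $\mathbb P(\tau_t^i\ge k)\le(1-p)^{k-1}$,

$$\|w_t-a_t^i\|\le r_t^i,\qquad\mathbb E(r_t^i)^j\le C\beta^j\quad(1\le j\le4).\tag{5}$$

Let $e_t^i=u_t^i-v_i(a_t^i)$ and $\mathcal E_t=\frac1n\sum_i\mathbb E\|e_t^i\|^2$. If $i\notin\mathcal B_t$, then $e_{t+1}^i=e_t^i$. If $i\in\mathcal B_t$, then
$$e_{t+1}^i=(1-\beta)e_t^i+\beta\zeta_i(w_t)+(1-\beta)\big(\zeta_i(w_t)-\zeta_i(a_t^i)\big).$$
The noise terms are conditionally centered, and $\mathcal B_t$ is independent of $\mathcal F_t$. Lemma 9(4) and (5) therefore give $\mathcal E_{t+1}\le(1-p\beta)\mathcal E_t+Cp\beta^2$. Also $\mathcal E_0\le\alpha^2Y_0^2\le C$. Hence

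$$\mathcal E_t\le C\big((1-\eta)^t+\beta\big).\tag{6}$$

The lemma follows from $\|u_t^i-v_i(w_t)\|\le\|e_t^i\|+2r_t^i$. ∎

**Lemma 11.** Let $\eta\le\gamma\le1$, $m_{-1}=0$ and $m_t=(1-\gamma)m_{t-1}+\gamma g_t$, and update $w_t$ as in step 4. Let $X_t\ge0$ satisfy $\mathbb EX_t\le C((1-\eta)^t+\beta)$ for some $\beta\in[0,1]$. Suppose that, given $\mathcal F_t$, the estimator $g_t$ of $\nabla F(w_t)$ has bias at most $\rho X_t$ and variance at most $C\nu(Y_t^2+X_t)$. Then $\bar G=\langle\|\nabla F(w_t)\|\rangle$ satisfies
$$\bar G\le C\Big[\frac1{\eta T}+\beta+\Big(\frac\eta\gamma+\sqrt{\gamma\nu}\Big)(1+\bar G)\Big].$$

*Proof.* Write $g_t=\nabla F(w_t)+b_t+\xi_t$, where $b_t$ is the conditional bias. Unrolling the recursion gives
$$\begin{aligned}m_t-\nabla F(w_t)={}&-(1-\gamma)^{t+1}\nabla F(w_0)+\gamma\sum_{s=0}^t(1-\gamma)^{t-s}(b_s+\xi_s)\\&+\sum_{s=1}^t(1-\gamma)^{t-s+1}\big(\nabla F(w_{s-1})-\nabla F(w_s)\big).\end{aligned}$$
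We take norms and apply $\langle\cdot\rangle$ to each part.

- The initial term contributes at most $C/(\gamma T)\le C/(\eta T)$.
- The biases contribute at most $\rho\langle X_t\rangle\le C(1/(\eta T)+\beta)$.
- The noise contributes at most $C\sqrt{\gamma\nu}\,\langle Y_t\rangle$, by Lemma 10.
- The last sum contributes at most $C(\eta/\gamma)\langle Y_t\rangle$, by Lemma 9(2).

Now apply Lemma 1 and the bound $\langle Y_t\rangle\le C(1+\bar G)$. ∎

*Proof of Theorem 4.* By Lemmas 2 and 3 and (4), Lemma 11 applies with $X_t=\Upsilon_t$ and $\nu=1/B$. The parameters make each of $1/(\eta T)$, $\beta$, $\eta/\gamma$ and $\sqrt{\gamma\nu}$ at most $c\epsilon$. The iterates lie in a deterministic ball, so $\bar G$ is finite. For small $c$ we can rearrange to get $\bar G\le\epsilon$. Finally,
$$T=O\big(\epsilon^{-2}\max\{1,\ \epsilon^{-2}/B,\ n/B\}\big).\qquad∎$$

## Appendix C. Convergence Analysis of TMOML v2

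*Proof of Theorem 5.* We keep the notation of Appendix B. Define
$$G(w,u)=\frac1n\sum_iG_i(w,u^i),\qquad\xi_t(w)=\widehat\Delta_t(w)-G(w,u_t),$$
$$\chi_t=c_t-G(w_t,u_{t+1})+G(w_t,u_t),\qquad M_t=m_t-G(w_t,u_t).$$
Set $\chi_{-1}=0$ and $M_{-1}=-G(w_0,u_0)$, so that $\|M_{-1}\|\le C$. The update (v2) becomes

$$M_t=(1-\gamma)(M_{t-1}+\chi_{t-1})+d_t,\qquad d_t=\gamma\xi_t(w_t)+(1-\gamma)\big(\xi_t(w_t)-\xi_t(w_{t-1})\big).\tag{7}$$

**Differences of the estimator.** Write (2) as $\widehat\Delta_i(w,u)=P(w)g(w,u)$, where $P$ is the matrix factor. Let $\hat H(u)=\nabla^2\ell_i(u;z_2)$. Then
$$g(w,u)-g(w',u)=\hat H(u)\big(\hat v_i(w;z_3)-\hat v_i(w';z_3)\big),$$
$$g(w,u')-g(w,u)=\nabla\ell_i(u';z_2)-\nabla\ell_i(u;z_2)-\hat H(u')(u'-u)+\big(\hat H(u')-\hat H(u)\big)\big(\hat v_i(w;z_3)-u\big).$$
Independence of $z_1,z_2,z_3$, Lemma 9(4) and Assumption 5 give

$$\mathbb E\|\widehat\Delta_i(w,u)-\widehat\Delta_i(w',u)\|^2\le C\|w-w'\|^2\big(1+\|\nabla\mathcal L_i(w)\|^2+\|u-v_i(w)\|^2\big),\tag{8}$$
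$$\mathbb E\|\widehat\Delta_i(w,u')-\widehat\Delta_i(w,u)\|^2\le C\|u'-u\|^2\big(1+\|u-v_i(w)\|^2\big).\tag{9}$$

**The terms $d_t$.** These are martingale differences. By Lemma 2, (4), (8) and $\eta\le\gamma$, their conditional variance is at most $C\gamma^2(Y_t^2+\Upsilon_t)/B$. Unroll (7) and apply Lemma 10. Their contribution to $\langle\|M_t\|\rangle$ is at most $C\sqrt{\gamma/B}\,\langle Y_t\rangle$.

**The terms $\chi_t$.** Let $D_i=\widehat\Delta_i(w_t,u_{t+1}^i)-\widehat\Delta_i(w_t,u_t^i)$. Condition on $\mathcal F_t$, on $\mathcal B_t$ and on the samples $z_0$. The $D_i$ are then independent, and $n\chi_t$ is the sum of their centered versions over $i\in\mathcal B_t$.

Abbreviate $e=e_t^i$ and $r=r_t^i$. We have
$$u_{t+1}^i-u_t^i=\hat v_i(w_t;z_0)-\hat v_i(a_t^i;z_0)-\beta\big(e-\zeta_i(a_t^i)\big).$$
By (9),
$$S_i:=\mathbb E\big[\|D_i\|^2\mid\mathcal F_t,\ i\in\mathcal B_t\big]^{1/2}\le C\big(\beta(1+\|e\|)+r\big)(1+\|e\|+r).$$
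To avoid fourth moments of $e$, split $\chi_t=\chi_t'+\chi_t''$ into the summands with $\|e\|\le1$ and those with $\|e\|>1$. This split is $\mathcal F_t$-measurable.

If $\|e\|\le1$, then $S_i\le C(\beta+r)(1+r)$. By (5), the martingale differences $\chi_t'$ satisfy $\mathbb E\|\chi_t'\|^2\le CB\beta^2/n^2=C\eta^2/B$. Their contribution to $\langle\|M_t\|\rangle$ is at most $C\eta/\sqrt{\gamma B}\le C\sqrt{\gamma/B}$.

If $\|e\|>1$, then $S_i\le C((\beta+r)\|e\|^2+r^2)$. Put $\mathcal X_t=\frac1n\sum_i\mathbb E[\tau_t^i\|e_t^i\|^2]$. A visit resets the age $\tau^i$ to $1$. Without a visit, the age grows by $1$ and $e^i$ is unchanged. Hence $\mathcal X_0=0$ and $\mathcal X_{t+1}=(1-p)\mathcal X_t+\mathcal E_{t+1}$, which implies $\eta\langle\mathcal X_t\rangle\le\beta\langle\mathcal E_t\rangle$. It follows that
$$\langle\|\chi_t''\|\rangle\le Cp\big(\beta\langle\mathcal E_t\rangle+\eta\langle\mathcal X_t\rangle+\beta^2\big)\le C\eta\big(\langle\mathcal E_t\rangle+\beta\big).$$
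The contribution of these terms to $\langle\|M_t\|\rangle$ is at most $1/\gamma$ times this bound. By (6) and $\eta\le\gamma$, it is at most $C(1/(\eta T)+\beta)$.

**Conclusion.** Lemma 2 gives $\|m_t-\nabla F(w_t)\|\le\|M_t\|+\rho\Upsilon_t$. Together with Lemmas 1, 3 and 9(1), the bounds above yield
$$\bar G\le C\Big[\frac1{\eta T}+\beta+\big(\eta+\sqrt{\gamma/B}\big)(1+\bar G)\Big].$$
Each of $1/(\eta T)$, $\beta$, $\eta$ and $\sqrt{\gamma/B}$ is at most $c\epsilon$, so $\bar G\le\epsilon$ for small $c$. Finally, $T=O(\epsilon^{-1}+\epsilon^{-3}/B+n\epsilon^{-2}/B)$. ∎

## Appendix D. Convergence Analysis of LocalTMOML

*Proof of Lemma 6.* Write $v=v_i(w)$. Let $s_1,s_2,s_3$ be the distances from the three averages to $v$, and let $s$ be their median. Two of the averages are within $s$ of $v$. So the closest pair has length at most $2s$, and it contains one of these two averages. Therefore $\|u_k-v\|\le3s$. Since $s^4\le\sum_{j<l}s_j^2s_l^2$, independence gives

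$$\mathbb E\|u_k-v\|^4\le243\,\alpha^4\sigma_G^4\,4^{-k}.\tag{10}$$

Let $g(u)=\nabla\mathcal L_i(u)+\nabla^2\mathcal L_i(u)(v-u)$. Then $\|g(u)-\nabla\mathcal L_i(v)\|\le\frac\rho2\|u-v\|^2$.

For $k\ge1$, condition on $u_k$, $u_{k-1}$ and $\bar v$. The conditional mean of $Z_k$ is
$$g(u_k)-g(u_{k-1})+\big(\nabla^2\mathcal L_i(u_k)-\nabla^2\mathcal L_i(u_{k-1})\big)(\bar v-v).$$
By (10) and the independence of $\bar v$, this vector has second moment at most $C4^{-k}$. By Assumption 2 and Lemma 9(4), the conditional variance of $Z_k$ is at most
$$C2^{-k}\big(\|u_k-u_{k-1}\|^2+\|\bar v-u_k\|^2+\|\bar v-u_{k-1}\|^2\big).$$
Its expectation is also at most $C4^{-k}$. Thus $\mathbb E\|Z_k\|^2\le C4^{-k}$ for $k\ge1$. As in Lemma 2, $\mathbb E\|Z_0\|^2\le C(1+\|\nabla\mathcal L_i(w)\|^2)$.

The series $\sum_k4^{-k}/p_k$ and $\sum_k2^kp_k$ converge. This gives the bounds on the second moment and on the expected cost. Finally, $\sum_k\mathbb EZ_k=\lim_k\mathbb Eg(u_k)=\nabla\mathcal L_i(v)$, and $z'$ is independent of the rest. So (3) is unbiased. ∎

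*Proof of Theorem 7.* By Lemma 6 and (4), $g_t$ is conditionally unbiased, with variance at most $C\nu Y_t^2$. The same holds for independent draws from infinitely many clients. Apply Lemma 11 with $X_t=0$ and $\beta=0$, and conclude as in Theorem 4. The corollaries follow by substituting $B$ and $H$. ∎

## Appendix E. Proof of the Lower Bounds

The notation in this appendix is independent of Appendices B–D. We first fix a small absolute constant $\kappa$ and then take $\epsilon$ small. Constants $C$ are absolute and, unless stated otherwise, do not depend on $\kappa$.

### E.1 A Common Framework

**Blocks.** Fix a smooth $\Gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. Let $x=(x_1,\dots,x_J)$ with $x_j\in\mathbb R^D$. Block $j$ has a scale $h_j$ and a hidden *key* $u_j\in\{\pm D^{-1/2}\}^D$. With $d_j=\|x_j/h_j-u_j\|$, define its *gate*, *well* and *pull* by
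$$q_j=\Gamma(2-4d_j),\qquad W_j=h_j\Gamma(1-\tfrac43d_j),\qquad P_j=h_j\Gamma(1-\tfrac14d_j).$$
These functions are smooth, because all derivatives of $\Gamma$ vanish at $1$. For $s\le3$, the $s$-th derivative of $q_j$ is $O(h_j^{-s})$, and those of $W_j$ and $P_j$ are $O(h_j^{1-s})$, uniformly in $D$.

Let $\partial_j$ be the derivative in block $j$ along the unit vector pointing from $h_ju_j$ to $x_j$. Then $\partial_jq_j$, $\partial_jW_j$ and $\partial_jP_j$ are nonpositive. There is an absolute $c_0\in(0,1]$ such that
$$\partial_jW_j\le-c_0\ \text{ for }d_j\in[\tfrac15,\tfrac35],\qquad\partial_jP_j\le-c_0\ \text{ for }d_j\in[\tfrac15,3].$$

Put $a=c_0/8$ and $\delta=8\epsilon/a$. Let $A$ be block diagonal with blocks $(a\delta/h_j)I$. In all our constructions $\|A\|\le1/4$.

Call a function $\Phi$ *steep at $x$* if some $j$ with $d_j\ge1/5$ satisfies either $\partial_j\Phi\le-c_0$, or both $d_j>3$ and $\partial_j\Phi\le0$. In that case, for every $\mu\ge1/4$,

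$$\|Ax-\mu\delta\nabla\Phi(x)\|\ge a\delta,\qquad\|A(I-A)^2x-\mu\delta\nabla\Phi(x)\|\ge a\delta.\tag{11}$$

Indeed, the component of $x_j/h_j$ in the direction of $\partial_j$ is at least $d_j-1$. So both vectors in (11) have a component in that direction of at least $(c_0/4-a)\delta$ in the first case, and of at least $\frac98a\delta$ in the second.

**Tasks.** The variable is $w=(x,y)$ with $y\in\mathbb R$. In part (c) it has one more block $\omega\in\mathbb R^D$. Let $s_i=1$ for $\lfloor n/2\rfloor$ tasks, $s_i=-1$ for another $\lfloor n/2\rfloor$ tasks, and $s_i=0$ for the remaining task if $n$ is odd. The risks have the form
$$\mathcal L_i(w)=\tfrac12x^\top Ax+\tfrac18y^2+s_iy+E_i(w),$$
where

$$E_i\ge-C,\qquad E_i(0)\le C,\qquad\|\nabla E_i\|,\|\nabla^2E_i\|\le C\kappa,\qquad\|\nabla^3E_i\|\le C.\tag{12}$$

For small $\kappa$, this gives Assumptions 1 and 4(b) with $L=1/3$. It also gives Assumption 3, since $\mathcal L_i\ge-C$ and $F_i(0)\le\mathcal L_i(0)\le C$.

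Let $\bar A$ be the Hessian of $\frac12x^\top Ax+\frac18y^2$ with respect to $w$. Since $\sum_is_i=0$, the formula for $\nabla F_i$ and (12) give
$$\nabla F(w)=\bar A(I-\bar A)^2w+O(\kappa)(1+\|\bar Aw\|).$$
Consequently,

$$\|\nabla F(w)\|\le\delta\quad\Longrightarrow\quad|y|\le C\kappa<\tfrac14.\tag{13}$$

**Information.** The keys are independent and uniform. The blocks are split into $N$ consecutive *groups*. A point *hits* block $j$ if $d_j\le3/4$. Near a point that does not hit $j$, both $q_j$ and $W_j$ vanish.

We compare the real run with a *simulated run*, in which the groups are *released* one after another according to a rule given below. A simulated query is answered with $q_j$ and $W_j$ replaced by $0$, for every block $j$ that was unreleased before the query. For each construction we verify three properties.

- **(H1)** Given the simulated history, the unreleased keys are independent and uniform.
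- **(H2)** With probability at least $3/4$, the last group is unreleased after $T$ iterations.
- **(H3)** If $x$ does not hit block $J$, then $\|\nabla F(w)\|\ge a\delta/2=4\epsilon$.

**Lemma 12.** Suppose that (H1)–(H3) hold and $D\ge5\log(4(KT+1)J)$. Then on some fixed instance the output has $\|\nabla F\|\ge4\epsilon$ with probability at least $1/2$.

*Proof.* A hit on block $j$ implies $x_j\ne0$ and $u_j^\top x_j/\|x_j\|\ge\sqrt7/4$. For an unreleased block, (H1) and Hoeffding's inequality bound the probability of this event by $\exp(-7D/32)\le\exp(-D/5)$. So with probability at least $3/4$, neither a simulated query nor the output hits a block that is unreleased at that time. On this event the real and simulated runs coincide. Now apply (H2) and (H3), and average over the random instance. ∎

### E.2 Proof of Theorem 8(a)

The plan is to make $\partial_y\mathcal L_i$ at $y=0$ encode a hard first-order problem with $\epsilon^{-2}$ stages. The inner gradient step then carries this problem into $F$. To keep $\nabla^2\mathcal L_i$ Lipschitz, we organize the stages across many scales, in the manner of a Whitney extension.

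**The tree.** Let $\lambda_k=2^{k/2}\delta/\kappa$, and let $m$ be the largest integer with $\lambda_m\le1/8$. The blocks are the nodes of a complete binary tree of height $m$. A node at height $k$ has scale $\lambda_k$, and leaves have height $0$. Number the nodes in post-order, so that the root is block $J$. Start a new group at every leaf. Then $N=2^m\ge c\kappa^2/\delta^2$.

Set $V_0=\lambda_0$ and $V_k=2V_{k-1}+2\lambda_{k-1}+\lambda_k$. Then $\lambda_k\le V_k\le C2^k\lambda_0$, so $\delta V_k\le C\kappa\lambda_k^2$. For a node $j$ at height $k$, with left and right children $l$ and $r$, define
$$\Phi_j=W_j+q_jV_k+(1-q_j)U_j,\qquad U_j=\Phi_l+q_l\Phi_r+q_lq_rP_j.$$
At a leaf, $U_j=P_j$. Let $\Phi=\Phi_J$.

Regard $\Phi$ as a polynomial in the variables $q_j\in[0,1]$ and $W_j,P_j\in[0,h_j]$. By induction, $0\le U_j\le V_k$. A second induction then shows that $\Phi$ is nondecreasing in each variable.

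Define weights by $\pi_J=1$, $\pi_l=\pi_j(1-q_j)$ and $\pi_r=\pi_j(1-q_j)q_l$. Expanding the recursion gives

$$\Phi=\sum_j\pi_jS_j,\qquad S_j=W_j+V_kq_j+(1-q_j)q_lq_rP_j,\tag{14}$$

where the factor $q_lq_r$ is omitted at leaves.

**Steepness.** We claim that $\Phi$ is steep whenever $d_J>1/4$. Walk down from the root, maintaining $\pi_j=1$ and $d_j>1/4$.

- If $d_j\le1/2$, monotonicity gives $\partial_j\Phi\le\partial_jW_j\le-c_0$, so $\Phi$ is steep.
- Otherwise $q_j=0$. If $j$ is a leaf, or both children have $d\le1/4$, then $P_j$ has coefficient $1$. Monotonicity gives $\partial_j\Phi\le\partial_jP_j$, so $\Phi$ is steep.
- In the remaining case, move to the first child with $d>1/4$. Its weight is $1$.

**Derivative bounds.** Let $\Phi^{(k)}$ be the part of (14) that comes from nodes at height $k$. Fix a unit direction $(v,v_y)$, and let $\tau_k$ be the norm of the part of $v$ in the blocks at height $k$. Put $\tau_{-1}=0$ and
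$$b_k=\sum_{k'=k-1}^m2^{(k-k')/2}\tau_{k'}.$$
Young's convolution inequality gives $\sum_kb_k^2\le C$.

For a function $f$, let $[f]=\sum_{s=0}^3|D_v^sf(x)|\,t^s/s!$. Write $\preceq$ for coefficientwise comparison up to degree $3$ in $t$. The Leibniz rule gives $[fg]\preceq[f][g]$.

Let $\tilde\pi_j=\pi_j(1-q_j)$. For the children $l,r$ of $j$,
$$\tilde\pi_l=\tilde\pi_j(1-q_l),\qquad\tilde\pi_r=\tilde\pi_jq_l(1-q_r).$$
The two factors are nonnegative and sum to at most $1$. If the children are at height $k$, it follows that
$$[1-q_l]+[q_l(1-q_r)]\preceq\exp(C\tau_kt/\lambda_k).$$
By induction from the root,
$$\sum_{j\text{ at height }k}[\tilde\pi_j]\preceq\exp\Big(Ct\sum_{k'\ge k}\tau_{k'}/\lambda_{k'}\Big).$$
We have $\Phi^{(m)}=S_J$. For $k<m$, $\Phi^{(k)}$ is the sum of $\tilde\pi_j(S_l+q_lS_r)$ over the nodes $j$ at height $k+1$. Also $[S_l+q_lS_r]\preceq CV_k\exp(Cb_kt/\lambda_k)$, and the same bound holds for $[S_J]$ with $k=m$. Hence

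$$|D_v^s(\delta\Phi^{(k)})|\le C\kappa\lambda_k^{2-s}b_k^s\qquad(0\le s\le3).\tag{15}$$

**The instance.** Take a smooth $\psi$ with $\psi(t)=t$ for $|t|\le1$ and $\psi(t)=0$ for $|t|\ge2$. Define
$$\Psi(x,y)=\delta\sum_{k=0}^m\lambda_k\psi(y/\lambda_k)\Phi^{(k)}(x),\qquad E_i=s_i\Psi.$$
By (15), the $s$-th derivative of the $k$-th term along $(v,v_y)$ is at most
$$C\kappa\lambda_k^{3-s}\sum_{j=0}^s|\psi^{(s-j)}(y/\lambda_k)|\,b_k^j.$$
For $s\le2$, the sum over $k$ is bounded by a geometric series. For $s=3$, the terms with $j\ge2$ are controlled by $\sum_kb_k^2$. The terms with $j\le1$ vanish unless $1\le|y|/\lambda_k\le2$, which holds for at most three values of $k$. The operator norm of a symmetric multilinear form is its supremum on the diagonal. Therefore $\Psi$ and its first three derivatives are $O(\kappa)$, and (12) holds.

**Proof of (H3).** Suppose that $d_J>3/4$ and $\|\nabla F(w)\|<a\delta/2$. For $s_i\ne0$, the $y$-coordinate of $v_i(w)$ is $\frac34y-s_i(1+\Psi_y)$. By (13), its modulus exceeds $1/4$, so $\Psi$ vanishes near $v_i(w)$. Let $\bar s=\frac1n\sum_is_i^2\ge2/3$. Near $w$ we then have exactly
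$$F=\tfrac12x^\top A(I-A)^2x+\tfrac9{128}y^2+\bar s\Big[\tfrac12\nabla_x\Psi^\top A\nabla_x\Psi+\tfrac18(1+\Psi_y)^2-(1+\Psi_y)\Big].$$
The quantities $\nabla_x\Psi$, $\nabla_{xx}^2\Psi$ and $\Psi_{yy}$ vanish at $y=0$, so they are $O(\kappa|y|)$. This gives $|\partial_yF|\ge|y|/8$, and hence $|y|\le4a\delta<\lambda_0$. Thus $\Psi=\delta y\Phi$ near $w$, and
$$\nabla_xF=A(I-A)^2x-\mu\delta\nabla\Phi+O(\delta^2),\qquad\mu=\bar s(3-\delta\Phi)/4\ge1/4.$$
For small $\epsilon$, steepness and (11) now contradict $\|\nabla F(w)\|<a\delta/2$.

**Noise, (H1) and (H2).** Let $z\sim\mathrm{Bernoulli}(p)$ with $p=\delta^2$. Define $\ell_i(\cdot;z)$ by multiplying the pulls of all leaves in (14) by $z/p$. Then
$$\ell_i-\mathcal L_i=s_i(z/p-1)\,\delta\lambda_0\psi(y/\lambda_0)\sum_{j\text{ a leaf}}\tilde\pi_jP_j.$$
By the estimates behind (15), the gradient and Hessian of this function have norm at most $C\kappa\lambda_0|z/p-1|=C\delta|z/p-1|$. So Assumption 2 holds.

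For every $j>1$, the coefficient of $P_j$ in (14) contains the factor $q_{j-1}$. For an internal node, block $j-1$ is its right child. For a leaf, take the lowest node on its path to the root that is a right child, possibly the leaf itself. Then block $j-1$ is the left sibling of that node, and its gate is a factor of $\pi_j$.

A simulated answer therefore involves at most one unreleased key, that of the first unreleased leaf, and only when $z=1$. We release one group after every query with $z=1$. This gives (H1). The expected number of releases is at most $K^2pT$, so Markov's inequality gives (H2) for $T\le N/(4K^2p)$. Since $N/p\ge c\epsilon^{-4}$, Lemma 12 proves part (a). ∎

### E.3 A Chain, and the Proof of Theorem 8(b)

Take $N=\lfloor\kappa/\delta\rfloor$ groups. Each group has $m+1$ blocks with scales $h,2h,\dots,1$, where $h=2^{-m}$ and $h^2\ge\delta$. Let $j(g)$ be the first block of group $g$, and let $Q_g$ be the gate of its last block. Put $Q_0=1$ and
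$$I_g=\Gamma\Big(4\Big(Q_{g-1}-\sum_{l\ge g}Q_l\Big)-3\Big).$$
On the support of $I_g$ we have $Q_{g-1}\ge3/4$ and $\sum_{l\ge g}Q_l\le1/4$. So the supports are disjoint.

The first three derivatives of $I_g$ are $O(1)$. To see this, note that the $Q_l$ depend on distinct blocks of unit scale, which bounds the second and third derivatives of their sum. Each $Q_l$ is nonnegative with bounded Hessian, so $\|\nabla Q_l\|^2\le CQ_l$. This bounds the gradient of the sum on the support of $I_g$.

For a large absolute constant $C_0$, chosen before $\kappa$, define
$$\Phi=C_0\sum_jW_j+\sum_{j\text{ not first in its group}}q_{j-1}P_j+\sum_gI_gP_{j(g)}.$$
Each block appears in at most three terms of the first two sums, and at most one $I_g$ is nonzero near any point. Therefore

$$0\le\delta\Phi\le C\kappa,\qquad\|\nabla\Phi\|\le C\sqrt J,\qquad\|\nabla^s\Phi\|\le Ch^{1-s}\quad(s=2,3).\tag{16}$$

The function $\Phi$ is steep whenever $d_J\ge1/5$. There are two cases.

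- **Case 1: some $d_j$ lies in $[\frac15,\frac35]$.** The derivative $\partial_j$ of the last two sums is $O(1)$, so $\partial_j\Phi\le-c_0$ for large $C_0$. This remains true if the keys inside the pulls $P_{j(g)}$ are replaced by arbitrary vectors.
- **Case 2: no $d_j$ lies in that interval.** All gates are locally constant and equal to $0$ or $1$, and $Q_N=0$. Let $g-1$ be the largest index with $Q_{g-1}=1$. Then $I_g=1$ locally. Let $j$ be the first block of group $g$ with $q_j=0$. Then $\partial_j\Phi=C_0\partial_jW_j+\partial_jP_j\le\partial_jP_j$.

Put $\bar x=(I-A)x$. For blocks of unit scale,

$$|d_j(\bar x)-(1-a\delta)d_j(x)|\le a\delta.\tag{17}$$

In particular, if $x$ does not hit block $J$, then $d_J(\bar x)\ge1/5$.

Call the tasks with $s_i=1$ *hard*. Their fraction is $\mu\ge1/3$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $|y|\le1/4$ and $0$ for $|y|\ge1/2$.

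*Proof of part (b).* Take $m=0$. Let $E_i=-(1-\chi(y))\delta\Phi(x)$ for hard tasks, and $E_i=0$ otherwise. Then (12) follows from (16). If $\|\nabla F(w)\|\le\delta$, then (13) gives
$$\nabla_xF=(I-A)\big(A\bar x-\mu\delta\nabla\Phi(\bar x)\big).$$
So (11) proves (H3).

Define $\ell_i(\cdot;z)$ by multiplying all pulls by $z/p$, where $z\sim\mathrm{Bernoulli}(p)$ and $p=\delta^2$. The first three derivatives of $\ell_i-\mathcal L_i$ are $O(\delta|z/p-1|)$, so Assumptions 2 and 5 hold.

Release one group after every query with $z=1$. If $g$ is the first unreleased group, then $I_l=0$ for all $l>g$ in the simulation. This gives (H1). As before, (H2) holds for $T\le N/(4K^2p)$, and now $N/p\ge c\epsilon^{-3}$. ∎

### E.4 Proof of Theorem 8(c)

We split the first key of each group into XOR secret shares, independently for each hard task. The exact inner gradient step recombines the shares. An algorithm, in contrast, has to collect all the shares of a single task.

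**The instance.** Use the chain of Section E.3 with $\delta\le h^2<4\delta$. We may assume $T\le n\epsilon^{-2}$. Set
$$D=\lceil5\log(4(Kn\epsilon^{-2}+1)J)\rceil,\qquad M_0=\lceil\log_2(4nN)\rceil,$$
$$M=K(M_0+1),\qquad p=h^2M^2D,\qquad\vartheta=\delta^{2/5}.$$
Both $D$ and $M$ are $O_K(\log(n/\epsilon))$. Since $\log n\le\epsilon^{-1/20}$, for small $\epsilon$ we have

$$\sqrt p\le\vartheta,\qquad\delta\sqrt J\le\vartheta,\qquad\|A\|\le\vartheta.\tag{18}$$

For each hard task $i$ and each group $g$, draw shares $b_{ig1},\dots,b_{igM}\in\{0,1\}^D$. They are uniform subject to the coordinatewise constraint
$$(-1)^{\sum_zb_{igz}}=\sqrt D\,u_{j(g)},$$
and they are independent across pairs $(i,g)$ given the keys. Define
$$\theta_{ig}=h\sum_{z=1}^Mb_{igz},\qquad\theta_i(x)=\sum_gI_g(x)\theta_{ig},\qquad\mathrm{key}(\omega)=D^{-1/2}\big(\cos(\pi\omega_r/h)\big)_{r\le D}.$$
Then $\mathrm{key}(\theta_{ig})=u_{j(g)}$ and $\|\theta_{ig}\|\le\sqrt p\le\vartheta$.

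Let $\tilde\Phi(x,\omega)$ be $\Phi$ with the key inside every pull $P_{j(g)}$ replaced by $\mathrm{key}(\omega)$. The $s$-th derivative of $\mathrm{key}$ is $O(h^{-s})$. So $\tilde\Phi$ satisfies (16), and $\|\nabla_\omega\tilde\Phi\|\le C$. With $\varphi(\omega)=\Gamma(2-\|\omega\|)\,\omega$, set
$$E_i=\begin{cases}-\chi(y)\,\theta_i(x)^\top\varphi(\omega)-(1-\chi(y))\,\delta\tilde\Phi(x,\omega)&\text{for hard tasks},\\ \kappa\sqrt{1+\|\omega\|^2}&\text{otherwise}.\end{cases}$$
By (16) and (18), condition (12) holds.

A sample $z$ equals $0$ with probability $1-p$, and equals each of $1,\dots,M$ with probability $p/M$. Define $\ell_i(\cdot;z)$ by replacing every $\theta_{ig}$ with $(hM/p)b_{igz}$, where $b_{ig0}=0$. This replacement is unbiased and has norm at most $p^{-1/2}\mathbb I[z\ne0]$. Hence the first three derivatives of $\ell_i-\mathcal L_i$ are bounded, uniformly in $w$, by a random variable with second moment $O(1)$. So Assumptions 2 and 5 hold.

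**Proof of (H3).** From here on, constants may depend on $\kappa$. Suppose that $x$ does not hit block $J$ and that $\|\nabla F(w)\|<a\delta/2$.

Consider a hard task. By (13), $E_i=-\theta_i(x)^\top\varphi(\omega)$ near $w$, and the derivatives of this function are $O(\vartheta)$. Write $v_i(w)=(x_i',\frac34y-1,\omega_i')$. Near this point $E_i=-\delta\tilde\Phi$, and $x_i'=\bar x+O(\vartheta)$. The $(x,\omega)$-part of $\nabla F_i(w)$ is therefore

$$\big(I-\mathrm{diag}(A,0)-\nabla^2E_i(w)\big)\,r_i,\qquad r_i=\begin{pmatrix}Ax_i'-\delta\nabla_x\tilde\Phi(x_i',\omega_i')\\-\delta\nabla_\omega\tilde\Phi(x_i',\omega_i')\end{pmatrix}=\begin{pmatrix}A\bar x+O(\vartheta)\\O(\delta)\end{pmatrix}.\tag{19}$$

For the other tasks, $\nabla_xF_i=(I-A)A\bar x$. Averaging gives
$$\nabla_xF=(I-A)A\bar x+O(\vartheta)(1+\|A\bar x\|).$$
Hence $\|A\bar x\|=O(\vartheta)$ and $\|r_i\|=O(\vartheta)$.

By (19), every hard task now has $\nabla_\omega F_i=O(\vartheta^2)$. The other tasks make up at least half of all tasks. They share one value of $\nabla_\omega F_i$, whose norm is at least $c\min\{\|\omega\|,1\}$. Since $\|\nabla_\omega F\|\le\delta$, we conclude that $\|\omega\|=O(\vartheta^2)$.

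For hard tasks this gives $\omega_i'=\omega+\theta_i(x)$. It also shows that $\nabla_xE_i(w)$ and $\nabla_{xx}^2E_i(w)$ are $O(\vartheta^3)=o(\delta)$. The mixed block $\nabla^2_{x\omega}E_i$ contributes $O(\vartheta\delta)$ to the $x$-part of (19). Thus
$$\nabla_xF=(I-A)\big(A\bar x-\mu\delta\nabla\bar\Phi(\bar x)\big)+o(\delta),$$
where $\bar\Phi$ is the average of the functions $\tilde\Phi(\cdot,\omega_i')$ over the hard tasks, with each $\omega_i'$ held fixed.

If $\bar x$ falls in Case 1 of Section E.3, then $\bar\Phi$ is steep at $\bar x$.

If $\bar x$ falls in Case 2, with index $g$, then (17) gives $Q_l(x)=Q_l(\bar x)$ for all $l$. So $\theta_i(x)=\theta_{ig}$, and
$$\mathrm{key}(\omega_i')=u_{j(g)}+O(\|\omega\|/h)=u_{j(g)}+O(\delta^{3/10}).$$
Therefore $\nabla\bar\Phi(\bar x)=\nabla\Phi(\bar x)+o(1)$, and $\Phi$ is steep at $\bar x$.

In both cases, (11) gives $\|\nabla_xF\|\ge\frac34a\delta-o(\delta)$. This is a contradiction for small $\epsilon$.

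**Proof of (H1).** Let $g$ be the first unreleased group. In the simulation, $\tilde\Phi$ involves no unreleased key, and $I_l=0$ for $l>g$. So a query to a hard task $i$ with sample $z$ depends only on the keys and shares of released groups, and on the single share $b_{igz}$. We *disclose* that share.

As soon as all $M$ shares of one task for group $g$ have been disclosed, we release the group, disclosing all its keys and shares. Any collection containing at most $M-1$ shares for each unreleased pair $(i,g)$ is uniform and independent of the keys. The next variable to disclose is always chosen from previously disclosed variables and independent randomness. Hence the unreleased keys remain independent and uniform.

**Proof of (H2).** Put $t_*=\lfloor nM_0/(6Kp)\rfloor$. Consider the iteration in which group $g-1$ is released, or the start of the run if $g=1$. At most $K$ shares of group $g$ are disclosed in that iteration.

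For group $g$ to be released within the next $t_*$ iterations, some task must arrive and draw a nonzero sample in at least $(M-K)/K=M_0$ of them. For a given task, this happens in each iteration with conditional probability at most $Kp/n$. The probability of such an early release is therefore at most
$$n\binom{t_*}{M_0}\Big(\frac{Kp}n\Big)^{M_0}\le n\Big(\frac{3t_*Kp}{nM_0}\Big)^{M_0}\le n2^{-M_0}\le\frac1{4N}.$$
A union bound over the groups proves (H2) for $T\le Nt_*$. Finally,
$$Nt_*\ge\frac{c_K\,n}{\delta h^2MD}\ge\frac{c_K'\,n}{\epsilon^2\log^2(n/\epsilon)}.$$
Lemma 12 completes the proof. ∎
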